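# Consistent Outlier Robust PCA at the Minimax Rate in Nearly-PCA Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outlier robust PCA with Gaussian noise. We observe $n$ noisy points in $\mathbb R^d$ whose means lie in an unknown $r$-dimensional subspace, except for an $\alpha$ fraction whose means are arbitrary. Cherapanamjeri, Jain and Netrapalli bounded the error in this model by a quantity that does not vanish as $n$ grows. They asked whether the subspace can be estimated consistently, and whether the model admits an algorithm about as fast as ordinary PCA.

We answer both questions affirmatively, under their incoherence assumption and with no distributional model for the signal. We also determine how fast the error can vanish. For incoherence $\mu$, signal-to-noise ratio bounded below, and $n\ge\tilde\Omega((d+\mathrm{poly}(\mu,r))/\alpha^2)$, the minimax error in units of the noise level is
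$$\Theta\Big(\alpha\mu\sqrt r\big/\sqrt{\log(n\alpha^2)}\Big).$$
We attain it in time $\tilde O(ndr+n\,\mathrm{poly}(\mu,r))$. If the corruptions may depend on the noise, consistency is impossible.

## 1 Introduction

Principal Component Analysis (PCA) is cheap to compute, and it averages noise away. Given enough noisy samples from a subspace, the SVD finds that subspace to any desired accuracy. We ask whether these two properties survive when a fixed fraction of the samples are outliers.

Formally, we observe $M^*=L^*+C^*+N^*\in\mathbb R^{d\times n}$. Here $L^*$ has rank $r$, at most $\alpha n$ columns of $C^*$ are non-zero, and $N^*$ has iid $\mathcal N(0,\sigma^2)$ entries. We seek an $r$-dimensional subspace $U$ with small
$$\mathrm{err}(U)=\frac{\|(I-UU^\top)L^*\|_2}{\sigma\sqrt n}.$$
Without outliers, the SVD has $\mathrm{err}\to0$ as $n/d\to\infty$. With outliers, the algorithm TORP-G of [CJN17] guarantees $\mathrm{err}=O(\sqrt{\log d})$, using more than $d^2$ samples and time quadratic in $n$. That paper leaves both consistency and a PCA-like running time open.

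*Technical Challenges.* Robust PCA methods typically identify suspicious points and remove them. An outlier at distance $\sigma/100$ from the subspace cannot be identified, because its own noise hides it. Yet $\alpha n$ such points tilt the SVD by an amount independent of $n$.

We therefore threshold the unobserved *means* of the points. If a weight function of the mean has bounded Fourier support, the weighted second moment of the means has an unbiased estimator. Two obstacles remain.

- *The variance is exponential in the squared bandwidth.* We can afford a total squared bandwidth of only $O(\log n)$. So we can neither threshold in all directions nor compose many thresholding steps. Instead we average weight functions chosen by a regret minimization algorithm.
- *The signal is an arbitrary, possibly ill-conditioned matrix.* The weights must suppress outliers without suppressing weak signal directions. We maintain an ellipsoid that contains all inlier means and shrink it by a constant factor at a time.

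*Contributions.*

1. We give a consistent algorithm that needs no assumption on the singular values of $L^*$ and runs in nearly-PCA time (Theorem 1).
2. Under a mild lower bound on the signal, a refinement reduces the contribution of the outliers to $O(\alpha\mu\sqrt{r/\log(n\alpha^2)})$ (Theorem 2).
3. This rate is optimal among all estimators, and consistency fails if the corruptions can see the noise (Theorem 3).

| | Run time | Error |
|---|---|---|
| TORP-G [CJN17], $n\gtrsim d^2\log d$ | $\tilde O(n^2d)$ | $O(\sqrt{\log d})$ |
| Theorem 1 | $\tilde O(nd)$ | $\tilde O((d/n)^{1/4})+O(\sqrt{\alpha/H})$ |
| Theorem 2 | $\tilde O(nd)$ | $\tilde O(\sqrt{d/n})+O(\alpha/\sqrt H)$ |
| Any estimator | unrestricted | $\Omega(\alpha/\sqrt H)$ |

*Table 1: Comparison for constant $\mu$ and $r$, with $H=\log(3+n\alpha^2)$.*

**Paper Outline.** Sections 2 and 3 state the problem and the results. Sections 4–6 give the algorithms. Section 7 derives the upper bounds from seven lemmas. The appendices prove these lemmas and the lower bounds.

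### 1.1 Related Works

a) *Robust PCA.* Outlier Pursuit [XCS12] and TORP [CJN17] recover the subspace exactly without noise when $\alpha=O(1/(\mu^2r))$. Their noisy guarantees do not tend to zero. Work on robust subspace recovery [HM13, ML19] mainly concerns zero or small noise. Fast algorithms are known for sub-Gaussian data with noise-dependent corruptions [JLT20, DKPP23], where a bias is unavoidable. The consistent estimator of [dLN+21] treats a different model, with random entrywise corruptions. We know of no earlier consistency result in the model of [CJN17].

b) *Mean-shift contamination.* For estimating one common mean, corruptions that precede the noise are known to permit logarithmic rates. In one dimension this goes back to Fourier methods for estimating a null distribution [CJ10], and sharp rates are in [KG24]. The closest algorithmic work is [DIKP25]. It estimates a high-dimensional mean by reducing the dimension with reweighted second moments and then applying a one-dimensional estimator over a net of directions. We follow its plan of reducing the dimension before deconvolving. Our inliers, however, have $n$ different unknown means, and a net over $r$ directions is too expensive.

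c) *Tools.* We use Gaussian data fission [LDWR25], deconvolution kernels [SC90] and leverage trimming [DV04]. Choosing weights by regret minimization comes from robust mean estimation [DHL19], and its Ky Fan variant from [CMY20, DKK+21]. The lower bound embeds the one-dimensional problem of [KG24], for which we give a short proof by moment matching in the style of [CL11].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. The $j$-th largest eigenvalue is $\lambda_j$, taken to be zero beyond the dimension. We identify a subspace $V$ with an orthonormal basis matrix, and write $P_V$ and $P_V^\perp$ for the two projections. The letters $C,c$ denote absolute constants, and $\tilde O$ hides powers of the logarithm $\ell$ defined below. Running times count real arithmetic operations.

## 2 Problem Formulation

The matrices $L^*$ and $C^*$ are fixed before $N^*$ is drawn, as in the Gaussian setting of [CJN17]. The non-zero columns of $C^*$ are otherwise unrestricted.

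**Assumption 1.** $L^*$ has rank $r$, and every row of its $n\times r$ matrix of right singular vectors has norm at most $\mu\sqrt{r/n}$. Moreover, $0<\alpha\le c_0/(\mu^2r)$ for a small absolute constant $c_0$.

A bound of this order on $\alpha$ is necessary even without noise [CJN17]. The algorithms are given $r,\mu,\alpha,\sigma$ and any $R\ge1$ with $\|L^*\|\le R\sigma$. For large absolute constants $C_0,C_1$, put
$$\kappa=\mu^2r,\qquad H=\log(3+n\alpha^2),\qquad \ell=\lceil C_0\log(nR)\rceil,$$
$$\delta=\ell^{C_1}\sqrt{(d+\kappa^4)/n},\qquad s=\frac{\sigma_r(L^*)}{\sigma\sqrt n}.$$
Thus $s$ is the signal-to-noise ratio of the weakest direction. If $U^*$ is the column space of $L^*$, then $\|P_U^\perp U^*\|\le \mathrm{err}(U)/s$.

From now on we scale so that $\sigma=1$. Let $\theta_i=L_i^*+C_i^*$, let $\mathcal G=\{i:C_i^*=0\}$ be the inliers, and let $\Sigma=\frac1n\sum_{i\in\mathcal G}\theta_i\theta_i^\top$. Incoherence gives $L_i^*L_i^{*\top}\preceq\frac\kappa nL^*L^{*\top}$. Since $\alpha\kappa\le1/2$, it follows that
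$$\tfrac1nL^*L^{*\top}\preceq2\Sigma,\qquad \theta_i\theta_i^\top\preceq2\kappa\Sigma\quad(i\in\mathcal G).\tag{1}$$

## 3 Our Results

### 3.1 Arbitrary Signal

**Theorem 1.** Suppose Assumption 1 holds and $\delta\le1$. The algorithm DORP of Section 5 runs in time $ndr\,\ell^{O(1)}+n(\kappa\ell)^{O(1)}$. With probability at least $1-1/n$, it returns an $r$-dimensional subspace $U$ with
$$\mathrm{err}(U)\le\sqrt\delta+C\sqrt{\alpha r/H}.$$

**Remarks:**

- Fix $\alpha,\mu,r$ and let $R\le\mathrm{poly}(n)$. The error tends to zero whenever $d\le n/\log^Cn$ for a suitable $C$. If $s$ is bounded below, the principal angles tend to zero as well.
- Neither the error nor the running time depends on the magnitude of the outliers.

### 3.2 Optimal Rate

**Theorem 2.** Suppose in addition that $s^2\ge C_2/H$, for a large absolute constant $C_2$. Then Algorithm 4, with the same running time and success probability, achieves
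$$\mathrm{err}(U)\le \sqrt\kappa\,\Big(\delta+\frac{C\alpha}{\sqrt H}\Big).$$

**Remark:** For fixed $\alpha$, the extra condition holds for every fixed $s>0$ once $n$ is large. The signal may therefore be much weaker than the noise.

### 3.3 Lower Bounds

**Theorem 3.** Let $d>r$, $\mu^2\ge2$, $\kappa\le n$, $\alpha\kappa\le1$ and $s^2\ge1/H$. For every estimator there are a $\mu$-incoherent rank-$r$ matrix $L^*$, with all non-zero singular values in $[s\sqrt n,s\sqrt{2n}]$, and a fixed $C^*$ with at most $\alpha n$ non-zero columns, such that with probability at least $1/3$,
$$\mathrm{err}(U)\ge\frac{c\,\alpha\sqrt\kappa}{\sqrt{\log(3+n\alpha^2\kappa)}}.$$
If $s\ge1$ and $C^*$ may depend on $N^*$, the same holds with $c\,\alpha\sqrt\kappa$ on the right.

**Remarks:**

- Suppose $n\ge\ell^{2C_1+1}(d+\kappa^4)/\alpha^2$. Then $\delta\le\alpha/\sqrt H$ and $\log(3+n\alpha^2\kappa)\le2H$. So Theorems 2 and 3 match up to an absolute constant, including their dependence on $\alpha$, $\mu$ and $r$.
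- In that regime, the minimax rate for the sine of the largest principal angle is $\Theta(\alpha\mu\sqrt r/(s\sqrt H))$.

## 4 Outlier Robust PCA: Dimension Reduction

**Independent copies.** Let $x\sim\mathcal N(\theta,I)$ and let positive numbers $\nu_j$ satisfy $\sum_j1/\nu_j=1$. Draw independent $h_j\sim\mathcal N(0,\nu_jI)$. A covariance computation shows that the vectors $x+h_j-\sum_kh_k/\nu_k$ are independent, with laws $\mathcal N(\theta,\nu_jI)$.

In this way we create two *fine* copies of the data with variance $4$, and $3\ell^2$ *coarse* copies with variance $\nu=6\ell^2$. Every step that mentions the points $x_i$ uses a new coarse copy. Hence discarding points never biases later noise.

The first algorithm reduces the dimension to $r\,\ell^{O(1)}$ without discarding any inlier. Its basis is that a squared norm in $D$ dimensions fluctuates by only about $\sqrt D$. Outliers that create many moderately large eigenvalues can therefore be detected one by one.

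Put $\Lambda_*=\ell^5\sqrt{d/n}+\alpha/\ell^6$ and $k=2r+\ell^{21}$. For $\gamma=\Lambda/(22\ell)$, let $f_j$ be a polynomial of degree $O(\ell^3)$ mapping $[-\gamma,\Lambda+\gamma]$ into $[0,1]$. We require it to be at most $1/d$ up to $(4j+1)\gamma$, and at least $1/2$ from $(4j+2)\gamma$ on. Appendix A constructs it.

**Algorithm 1: REDUCE**

1. Set $\mathcal I\leftarrow\{i:\|x_i\|\le R+n\}$, $V\leftarrow\{0\}$ and $\Lambda\leftarrow9n^2R^2$.
2. While $\Lambda>\Lambda_*$, put $P=P_V^\perp$ and $\gamma=\Lambda/(22\ell)$, and run the following phase.
   - For $j=0,\dots,\ell-1$, with $D_j=k2^{\ell-j}$ and $\omega_j=C\nu\ell D_j/\sqrt k$:
     - Set $\hat S\leftarrow\frac1n\sum_{i\in\mathcal I}P(x_ix_i^\top-\nu I)P$.
     - Set $Z\leftarrow Pf_j(\hat S)G/\sqrt k$, where $G$ is a standard Gaussian $d\times k$ matrix.
     - Using a new copy, remove from $\mathcal I$ every $i$ with $\|Z^\top x_i\|^2-\nu\|Z\|_F^2>6\kappa\Lambda+\omega_j$.
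   - Recompute $\hat S$. By subspace iteration, find a subspace $Q$ of dimension $\min(k,d)$ with $\|P_Q^\perp\hat S\|\le2\sigma_{k+1}(\hat S)$.
   - Set $V\leftarrow V+Q$ and $\Lambda\leftarrow\Lambda/2$.
3. Return $(V,\mathcal I)$.

The second algorithm removes gross outliers inside a subspace $V$ of dimension $m$. Put $\tau=4\nu(\ell+m/\kappa)$.

**Algorithm 2: TRIM$(V,\mathcal I)$**

1. Set $y_i\leftarrow V^\top x_i$ and $B\leftarrow(R^2+\tau)I$. Write $\mathcal I(B)=\{i\in\mathcal I:y_i^\top B^{-1}y_i\le6\kappa\}$.
2. Repeat $\ell$ times: $B\leftarrow\frac2n\sum_{i\in\mathcal I(B)}y_iy_i^\top+3\tau I$.
3. Return $(B,\mathcal I(B))$.

*Time Complexity.* The matrix $\hat S$ is never formed, only applied to vectors. REDUCE has at most $\ell$ phases and takes time $ndr\,\ell^{O(1)}$. TRIM takes time $O(ndm+\ell nm^2)$.

## 5 Outlier Robust PCA: Thresholding by Deconvolution

We now work in the coordinates of a subspace $V$ of dimension $m\le\kappa\ell^{23}$, with the set $\mathcal I'$ returned by TRIM. Here $\theta_i$ stands for $V^\top\theta_i$, and $\Sigma_V=V^\top\Sigma V$.

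A *kernel* is a function $W:\mathbb R^m\to[0,1]$ of the form $W(\theta)=\mathbb E\cos\langle\xi,\theta\rangle$, for a symmetric random frequency $\xi$. It is *admissible* if $\|\xi\|^2\le H/8$ always. For a positive semidefinite $A=\sum_ja_ju_ju_j^\top$ with orthonormal $u_j$, define
$$W_A(\theta)=\prod_j\mathrm{sinc}^2\big(\sqrt{3a_j}\,\langle u_j,\theta\rangle\big),\qquad \mathrm{sinc}(t)=\frac{\sin t}t.$$
Appendix A shows that this is a kernel with
$$1-\theta^\top A\theta\le W_A(\theta)\le\frac1{1+\theta^\top A\theta},\qquad\|\xi\|^2\le12\operatorname{tr}A.\tag{2}$$
Multiplying kernels adds their frequencies. Averaging admissible kernels preserves admissibility.

We want the weighted moment $S(W)=\frac1n\sum_{i\in\mathcal I'}W(\theta_i)\theta_i\theta_i^\top$. Write $\mathcal O(W)$ for the part of this sum that comes from outliers. Let $y_i=\theta_i+2g_i$ be a fine copy. For each query $W$, draw independent frequencies $\xi_i$ and compute, with $\mathrm i=\sqrt{-1}$,
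$$\hat S(W)=\operatorname{Re}\frac1n\sum_{i\in\mathcal I'}e^{\mathrm i\langle\xi_i,y_i\rangle+2\|\xi_i\|^2}\Big[(y_i-4\mathrm i\xi_i)(y_i-4\mathrm i\xi_i)^\top-4I\Big].\tag{3}$$
Its accuracy will be governed by $\eta=\alpha/\ell+\delta/\ell^3$.

Let $\mathcal F_p=\{\rho:0\preceq\rho\preceq I,\ \operatorname{tr}\rho\le p\}$. The routine MIX$(T,p,\rho\mapsto W^\rho)$ runs projected online gradient ascent over $\mathcal F_p$ for $(\kappa\ell)^{O(1)}$ rounds. After playing $\rho_t$, it receives the gain matrix $T\hat S(W^{\rho_t})T^\top$. It returns the average kernel $\bar W$ and the average gain $\bar G$.

Put $\lambda_0=C_3(\alpha r/H+\eta)$ for a large constant $C_3$, and $\epsilon=1/30$.

**Algorithm 3: SHRINK$(V,\mathcal I)$**

1. Set $(B,\mathcal I')\leftarrow$ TRIM$(V,\mathcal I)$ and $\lambda\leftarrow\tau$. Take a new fine copy for use in (3).
2. While $\lambda\ge\lambda_0$:
   - Let $T=B^{-1/2}$, $p=60(r+1)$ and $W^\rho=W_{(\alpha/\epsilon)T\rho T}$.
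   - Set $(\bar W,\bar G)\leftarrow$ MIX$(T,p,\rho\mapsto W^\rho)$.
   - Let $\Pi$ project onto the top $\min(p,m)$ eigenvectors of $\bar G$.
   - Set $B\leftarrow2\hat S(\bar W\cdot W^\Pi)+2\epsilon B+\frac\lambda2I$, and then $\lambda\leftarrow\lambda/2$.
3. Return $B$ and its top-$r$ eigenspace $U$.

**DORP** (Deconvolution based Outlier Robust PCA) is REDUCE followed by SHRINK.

*Time Complexity.* One query (3) costs $O(nm^2)$. After the data are projected onto $V$, SHRINK takes time $n(\kappa\ell)^{O(1)}$.

## 6 Outlier Robust PCA: The Optimal Rate

Once the subspace is roughly known, the remaining error is a linear regression of the residual on the signal coordinates. We first enlarge $V$ so that it contains the required correction. We then solve the regression with deconvolved weights.

Put $\beta_0=C_4\sqrt\kappa\,(\alpha/\sqrt H+\delta/\ell^2)$ for a large constant $C_4$.

**Algorithm 4: DORP-R**

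1. Set $(V,\mathcal I)\leftarrow$ REDUCE. Let $U_1$ be the subspace returned by SHRINK$(V,\mathcal I)$.
2. Let $\mathcal I_1$ be the set returned by TRIM$(U_1,\mathcal I)$. Set
$$Y\leftarrow\frac1n\sum_{i\in\mathcal I_1}(P_V^\perp x_i)(U_1^\top x_i)^\top,\qquad V^+\leftarrow V+\mathrm{range}(Y).$$
3. Set $(B,U_2)\leftarrow$ SHRINK$(V^+,\mathcal I)$. Continue inside $V^+$, with the estimator (3) of this call.
4. Set $E\leftarrow(U_2^\top BU_2)^{-1/2}U_2^\top$, $D\leftarrow0$ and $\beta\leftarrow\sqrt{450\lambda_0}$.
5. While $\beta\ge\beta_0$:
   - Let $T=P_{U_2}^\perp-DE$ and $t=\min\{H/1000,\ 1/(16\kappa\beta^2)\}$.
   - Let $W^\rho=W_A$, where $A=E^\top E/(16\kappa)+t\,T^\top\rho T$.
   - Obtain $\bar W$ from MIX$(T,1,\rho\mapsto W^\rho)$, and set $\hat S\leftarrow\hat S(\bar W)$.
   - Set $D\leftarrow D+T\hat SE^\top(E\hat SE^\top)^{-1}$ and $\beta\leftarrow\beta/2$.
6. Return $U=\ker(P_{U_2}^\perp-DE)\subseteq V^+$.

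*Time Complexity.* Step 5 has at most $\ell$ iterations, so the time bound of DORP is unchanged.

## 7 Proof Overview

We state the lemmas and derive Theorems 1 and 2 from them. Their proofs are in Appendix B.

The lemmas hold outside $n^{O(1)}$ events, each of conditional probability $O(e^{-\ell})$. Their total probability is at most $1/n$. We fix $C_3$, $C_2$ and $C_4$ first, and then take $c_0$ small and $C_0,C_1$ large. In particular, $1\le H\le\ell$, $H\lambda_0\le1$ and $H\Lambda_*\le1$.

### 7.1 Arbitrary Signal: Theorem 1

**Lemma 1.** REDUCE returns $\mathcal I\supseteq\mathcal G$ and $V$ with $r\le\dim V\le k\ell$, such that
$$\Big\|\frac1n\sum_{i\in\mathcal I}P_V^\perp\theta_i\theta_i^\top P_V^\perp\Big\|\le\Lambda_*.$$

**Lemma 2.** If $\mathcal I\supseteq\mathcal G$, then TRIM returns $\mathcal I'\supseteq\mathcal G$ and $B$ with
$$\Sigma_V+\tau I\preceq B\preceq15(\Sigma_V+\tau I),\qquad\theta_i^\top B^{-1}\theta_i\le14\kappa\quad(i\in\mathcal I').$$

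**Lemma 3.** Every admissible query, even one chosen adaptively, satisfies
$$-\eta(\Sigma_V+I)\preceq\hat S(W)-S(W)\preceq\eta(\Sigma_V+I).$$

**Lemma 4.** Suppose the kernels $W^\rho$ are admissible, and that numbers $a,b$ satisfy:

- $\langle\rho,TS(W^\rho)T^\top\rangle\le a$ for all $\rho\in\mathcal F_p$;
- $\eta\|T(\Sigma_V+I)T^\top\|\le b$;
- $\|TS(1)T^\top\|+b\le(\kappa\ell)^{O(1)}a$.

Then the output of MIX satisfies $TS(\bar W)T^\top\preceq\bar G+bI$ and $\lambda_p(\bar G)\le2a/p+b$.

**Lemma 5.** SHRINK maintains $\Sigma_V+\lambda I\preceq B\preceq15(\Sigma_V+\lambda I)$.

*Proof of Theorem 1.* At termination $\lambda<\lambda_0$. Since $\Sigma_V$ has rank at most $r$, Lemma 5 gives $\lambda_{r+1}(B)\le15\lambda_0$. Also $\Sigma_V\preceq B$. Together with Lemma 1, this yields
$$\|P_U^\perp\Sigma^{1/2}\|^2\le\|P_V^\perp\Sigma^{1/2}\|^2+\|(P_V-P_U)\Sigma^{1/2}\|^2\le\Lambda_*+15\lambda_0.\tag{4}$$
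By (1), $\mathrm{err}(U)^2\le2(\Lambda_*+15\lambda_0)\le\delta+C\alpha r/H$. ∎

### 7.2 Optimal Rate: Theorem 2

Now assume $s^2\ge C_2/H$. Inequality (4) applies to both $U_1$ and $U_2$, and (1) gives $\lambda_r(\Sigma)\ge s^2/2$. By Weyl's inequality,
$$U_j^\top\Sigma U_j\succeq(s^2/2-\Lambda_*-15\lambda_0)I\succeq(s^2/4)I\qquad(j=1,2).\tag{5}$$

**Lemma 6.** $\|P_{V^+}^\perp\Sigma^{1/2}\|\le\beta_0$.

**Lemma 7.** The output $U$ of Algorithm 4 has dimension $r$, and $\|(P_{V^+}-P_U)\Sigma^{1/2}\|\le\beta_0$.

*Proof of Theorem 2.* Decompose as in (4), with $V^+$ in place of $V$. Lemmas 6 and 7 and inequality (1) give $\mathrm{err}(U)\le2\beta_0$. ∎

## 8 Conclusions and Future Works

Under Gaussian noise, a fixed fraction of outliers chosen independently of the noise prevents neither consistency nor a nearly linear running time. It does slow the convergence from a polynomial to a logarithmic rate, and no estimator avoids this.

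Several gaps remain. We have not optimized the dependence of the sampling term on $\mu$ and $r$. Our powers of $\ell$ are too large for the algorithms to be practical as stated. We do not know whether the factor $r$ in Theorem 1 can be removed in polynomial time when many signal directions are very weak. Finally, both the copying step and the deconvolution use Gaussian noise of known variance.

## A Supplementary Results and Preliminaries

**Concentration** [LM00, Ver18]. Let $g$ and $G$ be standard Gaussian. Each of the following holds with probability $1-O(e^{-\ell})$.

- (G1) For fixed $A\succeq0$: $|g^\top Ag-\operatorname{tr}A|\le2\sqrt\ell\|A\|_F+2\ell\|A\|$.
- (G2) For fixed $F$, and $G$ with $k$ columns: $\|FG\|\le\|F\|_F+\|F\|(\sqrt k+\sqrt{2\ell})$.
- (G3) For $G$ of size $d\times n'$, with $n'\le n$ and $d+\ell\le n$: $\|GG^\top-n'I\|\le C\sqrt{n(d+\ell)}$.

We also use Bernstein's inequality. A sum of independent variables with sub-exponential norms $K_i$ is within $C((t\sum K_i^2)^{1/2}+t\max K_i)$ of its mean, with probability at least $1-2e^{-t}$.

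**Two standard algorithms.** Subspace iteration for $O(\ell)$ steps from $k$ Gaussian vectors gives the guarantee required in Algorithm 1, with probability $1-O(e^{-\ell})$. This follows from [HMT11, Theorems 9.1 and 9.2], since the inverse of a Gaussian $k\times k$ matrix has norm $e^{O(\ell)}$ with that probability.

Online gradient ascent on a convex set of diameter $\Delta$, with linear gains of norm at most $\Gamma$, has average regret $O(\Delta\Gamma/\sqrt K)$ after $K$ rounds. This holds for every sequence of gains [Zin03].

**A block inequality.** For $O\succeq0$ and an orthogonal projection $\Pi$,
$$\lambda_j(O)\le\lambda_j(\Pi O\Pi)+\|\Pi^\perp O\Pi^\perp\|.\tag{6}$$
To see this, write $O=XX^\top$ and apply Weyl's inequality to $X^\top X=X^\top\Pi X+X^\top\Pi^\perp X$.

**The polynomials $f_j$.** Map $[-\gamma,\Lambda+\gamma]$ affinely onto $z\in[0,1]$, and let $z_*$ be the image of $(4j+\frac32)\gamma$. Take $f_j=\Pr[\mathrm{Bin}(K,z)\ge Kz_*]$ with $K=C\ell^3$. Both thresholds are at distance $\Omega(1/\ell)$ from $z_*$, so Hoeffding's inequality gives the required values.

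**Proof of (2).** We have $1-t^2/3\le\mathrm{sinc}^2t\le(1+t^2/3)^{-1}$. The upper bound follows from $\sin^{-2}t\ge t^{-2}+1/3$ for $0<|t|<\pi$, and from $\sin^2t\le1$ for $|t|\ge\pi$. Taking products gives the bounds on $W_A$.

Also $\mathrm{sinc}^2t=\mathbb E\cos(t\zeta)$, where $\zeta$ is a sum of two independent uniform variables on $[-1,1]$. So we may take $\xi=\sum_j\sqrt{3a_j}\,\zeta_ju_j$ with independent $\zeta_j$, and then $\|\xi\|^2\le12\operatorname{tr}A$.

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

By (G1), every noise vector in Step 1 has norm at most $n$. So all inliers survive, and all survivors have $\|\theta_i\|\le3nR$.

Let $S=\frac1n\sum_{\mathcal I}P\theta_i\theta_i^\top P$. Suppose a phase starts with $\mathcal G\subseteq\mathcal I$ and $\|S\|\le\Lambda$, as the first phase does. Removing points only decreases $S$. By (G2), (G3) and $\Lambda\ge\ell^5\sqrt{d/n}$, every estimate in the phase satisfies
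$$\|\hat S-S\|\le C(\sqrt{\nu\Lambda}+\nu)\sqrt{(d+\ell)/n}\le\gamma.$$

We claim that no inlier is removed, and that after $j$ rounds $\lambda_{D_j+1}(S)\le4j\gamma$. For $j=0$ this holds because $D_0\ge d$. Assume it for $j$.

*The scores.* Put $F=Pf_j(\hat S)$. At most $D_j$ eigenvalues of $\hat S$ exceed $(4j+1)\gamma$. Hence $\|F\|\le1$ and $\|F\|_F^2\le2D_j$. By (G2), $\|Z\|^2\le16D_j/k$. So $A=ZZ^\top$, which has rank at most $k$, satisfies $\|A\|_F\le16D_j/\sqrt k$. By (G1), $\theta_i^\top A\theta_i$ is within a factor $2$ of $\|F\theta_i\|^2$.

The score of point $i$ is
$$q_i=\theta_i^\top A\theta_i+2\sqrt\nu\,\theta_i^\top Ag_i+\nu(g_i^\top Ag_i-\operatorname{tr}A).$$
The middle term has absolute value at most $C(\nu\ell\|A\|\,\theta_i^\top A\theta_i)^{1/2}\le\frac12\theta_i^\top A\theta_i+C\nu\ell\|A\|$. Applying (G1) to the last term gives
$$\tfrac14\|F\theta_i\|^2-\omega_j\le q_i\le3\|F\theta_i\|^2+\omega_j.$$
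By (1), inliers have $\|F\theta_i\|^2\le\|P\theta_i\|^2\le2\kappa\Lambda$, so they survive. Every survivor has $\|F\theta_i\|^2\le24\kappa\Lambda+8\omega_j$.

*The new spectrum.* Write the new moment as $S'=P\Sigma P+O$, where $O$ comes from the surviving outliers. Let $\Pi$ project onto the eigenvectors of $\hat S$ with eigenvalue at least $(4j+2)\gamma$. We have $\|\Pi\theta_i\|\le2\|F\theta_i\|$ and $O\preceq S$. Therefore
$$\operatorname{tr}(\Pi O\Pi)\le\alpha(96\kappa\Lambda+32\omega_j),\qquad\|\Pi^\perp O\Pi^\perp\|\le(4j+3)\gamma.$$
Now $\operatorname{rank}\Sigma\le r$ and $D_{j+1}-r\ge D_j/4$. So (6) gives
$$\lambda_{D_{j+1}+1}(S')\le(4j+3)\gamma+C\Big(\frac{\alpha\kappa\Lambda}k+\frac{\alpha\nu\ell}{\sqrt k}\Big)\le(4j+4)\gamma.$$
The last step uses $k\ge\ell^{21}$ and $\gamma\ge\alpha/(22\ell^7)$. This proves the claim.

At the end of the phase $D_\ell=k$, so $\sigma_{k+1}(\hat S)\le(4\ell+1)\gamma$. On the complement of $V+Q$, the moment therefore has norm at most $2(4\ell+1)\gamma+\gamma\le\Lambda/2$. This is the hypothesis for the next phase. ∎

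### B.2 Proof of Lemma 2

Write $y_i=\theta_i+h_i$. By (G1) and (G3), $\|h_i\|^2\le\kappa\tau$ and $\frac1n\sum h_ih_i^\top\preceq\tau I$.

Suppose $B\succeq\Sigma_V+\tau I$, as holds initially. By (1), each inlier has $y_i^\top B^{-1}y_i\le4\kappa+2\kappa$, so $\mathcal G\subseteq\mathcal I(B)$. Since $\Sigma_V\preceq\frac2n\sum_{\mathcal G}y_iy_i^\top+2\tau I$, the next iterate $B'$ obeys the same lower bound.

Each retained outlier has $y_iy_i^\top\preceq6\kappa B$. Hence
$$B'\preceq4\Sigma_V+7\tau I+12\alpha\kappa B\preceq7(\Sigma_V+\tau I)+B/2.$$
After $\ell$ iterations the upper bound follows. Finally, $\theta_i^\top B^{-1}\theta_i\le12\kappa+2\kappa$ on $\mathcal I(B)$. ∎

We record one consequence:
$$S(1)\preceq\Sigma_V+210\,\alpha\kappa(\Sigma_V+\tau I).\tag{7}$$

### B.3 Proof of Lemma 3

For $y\sim\mathcal N(\theta,4I)$ we have $\mathbb E\,e^{\mathrm i\langle\xi,y\rangle+2\|\xi\|^2}=e^{\mathrm i\langle\xi,\theta\rangle}$. Differentiate twice in $\xi$. This shows that, for a fixed $\xi$, the real part of the $i$-th summand in (3) has mean $\cos\langle\xi,\theta_i\rangle\,\theta_i\theta_i^\top$.

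Let $B$ be the output of TRIM. For a unit vector $u$, put $w=B^{-1/2}u$. Lemma 2 gives
$$\|w\|\le1,\qquad\langle w,\theta_i\rangle^2\le14\kappa,\qquad\frac1n\sum_{\mathcal I'}\langle w,\theta_i\rangle^2\le2.$$

*Error from the noise.* Fix a common frequency $\xi$ with $\|\xi\|^2\le H/8$. The quadratic form at $w$ of the $i$-th summand has sub-exponential norm at most $Ce^{H/4}(\langle w,\theta_i\rangle^2+\ell)$. Bernstein's inequality with $t=Cm\ell$ bounds the deviation of the average by
$$\eta_1=Ce^{H/4}\Big(\sqrt{\frac{(\kappa+\ell^2)m\ell}n}+\frac{(\kappa+\ell)m\ell}n\Big).$$
Take a union bound over a $1/4$-net of vectors $u$ and an $(nR)^{-C}$-net of frequencies. These nets have $e^{O(m\ell)}$ elements. The summands and their means are $(nR)^{O(1)}$-Lipschitz in $\xi$, because $\|\theta_i\|,\|y_i\|\le4nR$. So the deviation is $O(\eta_1)$ simultaneously for all $u$ and $\xi$. The same bound then holds after averaging $\xi$ over any admissible kernel.

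*Error from sampling the frequencies.* Condition on the data and the query. By (G1) and (G3), every $w$ as above has $\langle w,y_i\rangle^2\le C\kappa$ and $\frac1n\sum\langle w,y_i\rangle^2\le C$. The summands are now independent, with quadratic forms bounded by $Ce^{H/4}(\langle w,y_i\rangle^2+\ell)$. Bernstein's inequality and a net over $u$ again give $O(\eta_1)$.

Since $B\preceq15\tau(\Sigma_V+I)$, the lemma holds with any $\eta\ge C\tau\eta_1$. Now use $m\le\kappa\ell^{23}$, $\kappa^2\le n$ and $e^{H/4}\le2+n^{1/4}\sqrt\alpha$. With the AM–GM inequality, they give
$$C\tau\eta_1\le\ell^{O(1)}\Big(\frac\kappa{\sqrt n}+\frac{\kappa\sqrt\alpha}{n^{1/4}}\Big)\le\frac\alpha\ell+\ell^{O(1)}\frac{\kappa^2}{\sqrt n}\le\eta.\qquad∎$$

### B.4 Proof of Lemma 4

By Lemma 3, each gain matrix is within $b$ of $TS(W^{\rho_t})T^\top$ in operator norm. Averaging gives the first claim.

The gain in each round is at most $a+pb$. The set $\mathcal F_p$ has Frobenius diameter at most $\sqrt m$, and the gain matrices have Frobenius norm $(\kappa\ell)^{O(1)}a$. After $(\kappa\ell)^{O(1)}$ rounds the average regret is at most $a$. Thus $\langle\rho,\bar G\rangle\le2a+pb$ for all $\rho\in\mathcal F_p$. Taking $\rho$ to project onto the top $p$ eigenvectors gives the second claim, which is trivial if $p>m$. ∎

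### B.5 Proof of Lemma 5

Lemma 2 gives the invariant at the start. Assume it for some $\lambda\ge\lambda_0$.

*Admissibility.* The matrix defining $W^\rho$ has trace at most $\alpha p/(\epsilon\lambda)$. By (2), the frequencies of $W^\rho$ and of $W'=\bar W\cdot W^\Pi$ have squared norm at most $48\alpha p/(\epsilon\lambda)$. This is at most $H/8$ for large $C_3$.

*Effect of one kernel.* By (1), inliers have $\|T\theta_i\|^2\le2\kappa$. So $W^\rho(\theta_i)\ge1-60\alpha\kappa\ge7/8$, and $W'(\theta_i)\ge3/4$. For every $\theta$, inequality (2) gives $W^\rho(\theta)\,\theta^\top T\rho T\theta\le\epsilon/\alpha$. Summing over the outliers,
$$\langle\rho,T\mathcal O(W^\rho)T\rangle\le\epsilon.\tag{8}$$

*Mixing.* Inliers contribute at most $\operatorname{tr}(T\Sigma_VT)\le r$ to $\langle\rho,TS(W^\rho)T\rangle$. So Lemma 4 applies with $a=r+1$ and $b=\epsilon$. Its second hypothesis holds because $\eta\max(1,1/\lambda)\le\epsilon$. Its third follows from (7) and $\lambda\ge\alpha/\ell$. We conclude that $\lambda_p(\bar G)\le2\epsilon$.

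Put $O=T\mathcal O(W')T$. Since $W'\le\bar W$, we have $\|\Pi^\perp O\Pi^\perp\|\le3\epsilon$. Since $W'\le W^\Pi$, inequality (8) gives $\|\Pi O\Pi\|\le\epsilon$. By (6), $\mathcal O(W')\preceq4\epsilon B$. Lemma 3 now gives
$$\tfrac34\Sigma_V-\epsilon B\preceq\hat S(W')\preceq\Sigma_V+5\epsilon B.$$
The updated matrix therefore satisfies
$$\Sigma_V+\tfrac\lambda2I\preceq B'\preceq2\Sigma_V+12\epsilon B+\tfrac\lambda2I\preceq8\Sigma_V+\tfrac{13}2\lambda I.$$
This implies the invariant for $\lambda/2$. ∎

### B.6 Proof of Lemma 6

Let $\Sigma_1=U_1^\top\Sigma U_1$, $a_i=\Sigma_1^{-1/2}U_1^\top\theta_i$ and $b_i=P_V^\perp\theta_i$. By (5), $\|\Sigma_1^{-1}\|\le\ell$. The call TRIM$(U_1,\mathcal I)$ has $\tau=O(\ell^3)$, so Lemma 2 gives $\|a_i\|^2\le C\kappa\ell^4$ on $\mathcal I_1$. Write
$$Y\Sigma_1^{-1/2}=\frac1n\sum_{\mathcal G}b_ia_i^\top+\frac1n\sum_{\mathcal I_1\setminus\mathcal G}b_ia_i^\top+\Xi,$$
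where $\Xi$ collects the terms that contain noise.

By Lemma 1 and the Cauchy–Schwarz inequality, the outlier term has norm at most
$$\sqrt{\Lambda_*\cdot C\alpha\kappa\ell^4}\le C\sqrt\kappa\,\big(\alpha/\ell+\ell^{10}\sqrt{d/n}\big).$$

The matrix $\Xi$ has two parts. One pairs the fixed $b_i$ with the noise in $U_1$. The other pairs the noise in $V^\perp$ with the noisy versions of the $a_i$, and these are independent because $U_1\subseteq V$. The second moment of the $b_i$ has norm at most $1$, and that of the noisy $a_i$ has norm at most $C\ell^4$. Two applications of (G2) give $\|\Xi\|\le\ell^{4}\sqrt{d/n}$.

Let $v\perp V^+$ be a unit vector. Then $v^\top Y=0$. Multiplying the inlier term by $v^\top$ gives $v^\top\Sigma U_1\Sigma_1^{-1/2}$. This has norm $\|\Sigma^{1/2}v\|$, because $\Sigma^{1/2}U_1\Sigma_1^{-1/2}$ is an orthonormal basis of the range of $\Sigma$. So $\|\Sigma^{1/2}v\|$ is at most the sum of the two bounds above, which is at most $\beta_0$. ∎

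### B.7 Proof of Lemma 7

Work inside $V^+$, and write $\Sigma$ for $\Sigma_{V^+}$. Lemma 5 and (5) give
$$\tfrac1{30}I\preceq E\Sigma E^\top\preceq I,\qquad\|E\|^2\le4/s^2.$$
Thus $E$ is a bijection from the range of $\Sigma$ onto $\mathbb R^r$. So there is a matrix $D^*$ with $P_{U_2}^\perp\theta_i=D^*E\theta_i$ for all inliers. From $\|P_{U_2}^\perp\Sigma^{1/2}\|^2\le15\lambda_0$ we get $\|D^*\|^2\le450\lambda_0$.

We show that the loop maintains $\|D-D^*\|\le\beta$, which holds initially. Assume it at the start of an iteration. Then $\|D\|^2\le1800\lambda_0$, and so $\|T\|\le2$ for large $C_2$. Also $\beta\le1$. Inliers satisfy
$$T\theta_i=(D^*-D)E\theta_i,\qquad\|E\theta_i\|^2\le2\kappa,$$
and hence $T\Sigma T^\top\preceq\beta^2I$.

*The kernels.* We have $\operatorname{tr}A\le1/(4s^2)+4t\le H/96$, so the kernels are admissible. Inliers have $\theta_i^\top A\theta_i\le1/4$, so their weights are at least $3/4$. For outliers, (2) gives
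$$\operatorname{tr}\big(E\mathcal O(W^\rho)E^\top\big)\le16\alpha\kappa,\qquad\langle\rho,T\mathcal O(W^\rho)T^\top\rangle\le\frac\alpha t\le\frac{1000\alpha}H+16\alpha\kappa\beta^2.$$

Put $v=\beta^2+\alpha/H+\eta$. Lemma 4 applies with $p=1$, $a=Cv$ and $b=5\eta$, the third hypothesis following from (7). It gives $\|T\mathcal O(\bar W)T^\top\|\le Cv$. The trace bound passes to the average $\bar W$. By the Cauchy–Schwarz inequality,
$$\|T\mathcal O(\bar W)E^\top\|\le C\sqrt{\alpha\kappa v}.$$

*The update.* Let $K=\frac1n\sum_{\mathcal G}\bar W(\theta_i)E\theta_i\theta_i^\top E^\top$, so that $K\succeq I/40$. The bounds above and Lemma 3 give
$$T\hat SE^\top=(D^*-D)K+\Xi_1,\qquad\|\Xi_1\|\le C\big(\sqrt{\alpha\kappa v}+\eta\sqrt H\big),$$
$$E\hat SE^\top=K+\Xi_2,\qquad\|\Xi_2\|\le16\alpha\kappa+2\eta H.$$
Since $\eta H\le\alpha+\ell^{-2}$, the norm of $\Xi_2$ is below any prescribed constant. The new iterate $D'$ satisfies
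$$D'-D^*=\big(\Xi_1-(D^*-D)\Xi_2\big)(K+\Xi_2)^{-1}.$$
Both $\sqrt{\alpha\eta}$ and $\eta\sqrt H$ are $O(\alpha/\sqrt H+\delta/\ell^2)$. So, for small $c_0$ and large $C_4$,
$$\|D'-D^*\|\le\frac\beta4+C\sqrt\kappa\Big(\frac\alpha{\sqrt H}+\frac\delta{\ell^2}\Big)\le\frac\beta4+\frac{\beta_0}4\le\frac\beta2.$$

*The output.* The columns of $D$ stay in $U_2^\perp$. So the final $T$ is an oblique projection onto $U_2^\perp$, and its kernel $U$ has dimension $r$. Since $\theta-T\theta\in U$, we have $\|P_U^\perp\theta\|\le\|T\theta\|$ for all $\theta$. At termination this gives $\|P_U^\perp\Sigma^{1/2}\|\le\|T\Sigma^{1/2}\|\le\beta<\beta_0$. ∎

## C Lower Bounds: Proof of Theorem 3

*Two signals.* Let $n_0=\lceil n/\kappa\rceil$. Then $n_0\le2n/\kappa$ and $rn_0\le n$. Choose $r$ disjoint groups of $n_0$ columns, and put $a=s\sqrt{n/n_0}\ge s$. The matrix $L_0$ has the column $ae_j$ throughout group $j$, and zeros elsewhere. For $0<u\le a$, the matrix $L_1$ is obtained by adding $ue_{r+1}$ to each column of the first group.

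The right singular vectors of both matrices can be taken to be the normalized group indicators. So both are $\mu$-incoherent, and their singular values lie in the stated range.

The smaller singular value of $\begin{pmatrix}a&a\\0&u\end{pmatrix}$ is at least $u/\sqrt3$. Hence $\sigma_{r+1}([L_0\ L_1])\ge u\sqrt{n_0/3}$. It follows that every $r$-dimensional subspace has
$$\mathrm{err}\ge u/\sqrt{6\kappa}\quad\text{for at least one of }L_0,L_1.\tag{9}$$

We will corrupt only coordinate $r+1$ in the first group. Put $\varepsilon=\alpha n/(10n_0)$, which lies in $[\alpha\kappa/20,\alpha\kappa/10]$.

*Corruptions independent of the noise.* Let
$$q=\lceil\log(3+n_0\varepsilon^2)\rceil+2,\qquad K=\sqrt q/4,\qquad u=\varepsilon/(8\sqrt q).$$
Since $n\alpha^2\kappa/200\le n_0\varepsilon^2\le n\alpha^2\kappa$, we have $H/3\le q\le C\log(3+n\alpha^2\kappa)$. In particular, $u\le H^{-1/2}\le a$. Also $u\le\varepsilon K/2$.

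By Bernstein's inequality for polynomials, a polynomial $f$ of degree at most $q$ with $|f|\le1$ on $[-K,K]$ has $|f'|\le8\sqrt q$ on $[-K/2,K/2]$. So the functional $f\mapsto f(u)-f(0)$ has norm at most $\varepsilon$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\Delta=\Delta_+-\Delta_-$ on $[-K,K]$ of total variation at most $\varepsilon$. Both parts have the same mass $w\le\varepsilon/2$.

Writing $[x]$ for the point mass at $x$, define
$$\pi_0=\frac{[0]+\Delta_+}{1+w},\qquad\pi_1=\frac{[u]+\Delta_-}{1+w}.$$
The moments $m_j$ of $\pi_1-\pi_0$ vanish for $j\le q$, and $|m_j|\le2\varepsilon K^j$ for $j>q$.

Let $\varphi$ be the standard normal density and $p_b=\pi_b*\varphi$. Since $p_0\ge\varphi/2$, the Hermite expansion gives
$$\chi^2(p_1\|p_0)\le2\int\frac{(p_1-p_0)^2}\varphi=2\sum_{j>q}\frac{m_j^2}{j!}\le8\varepsilon^2\sum_{j>q}\Big(\frac e{16}\Big)^j\le2\varepsilon^25^{-q}\le\frac{2}{25\,n_0}.$$

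Under hypothesis $b\in\{0,1\}$, use the signal $L_b$. For each column in the first group, draw coordinate $r+1$ of its mean independently from $\pi_b$. This defines $C^*$ independently of $N^*$. The expected number of outliers is at most $n_0\varepsilon/2=\alpha n/20$. So the budget $\alpha n$ is exceeded with probability at most $1/20$.

By Pinsker's inequality, the two laws of the data are within total variation distance $1/5$. By (9), under one hypothesis the error is at least $u/\sqrt{6\kappa}$ with probability at least $2/5$. Some fixed $C^*$ within the budget therefore achieves probability at least $2/5-1/20>1/3$. Substituting the value of $u$ proves the first claim.

*Corruptions that see the noise.* Take $u=\varepsilon\le1\le a$. The laws $\mathcal N(0,1)$ and $\mathcal N(u,1)$ can be coupled to differ with probability at most $u/2$. Given $L_0$ and the noise, the adversary applies this coupling to the first group, and does nothing if that would exceed its budget. The resulting law is within total variation distance $1/20$ of the uncorrupted data generated from $L_1$. The second claim now follows from (9). ∎
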